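\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Scheduling Vehicle Platoons Through an Intersection\\ with Limited Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besa Vial, Devanny, Eppstein, and Goodrich gave offline algorithms that minimize the maximum delay of indivisible platoons at merges and two-way crossings. We determine how well this can be done online. Our algorithms see $\lambda$ time units ahead and are told a delay $d$ that is achievable offline. At a merge of two or more lanes, the best online guarantee is exactly $\max\{d,2d-\lambda\}$. At every intersection that is not a union of independent merges, including the two-way crossing, the best guarantee for traffic released over $H$ time units is $\Theta(d+\Delta)$, even with randomization, where $\Delta=\sqrt{\lambda^2+2dH}-\lambda$. For $d=2$, the lower bound needs only platoons of lengths one and two. On a two-way street with left turns, with real-valued times, the best deterministic guarantee is $\Delta\pm O(d)$.
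\end{abstract}

\section{Introduction}

A \emph{platoon} is a group of autonomous vehicles that travels as a unit. When platoons on conflicting routes approach an intersection, a controller has to decide which of them wait. Besa Vial, Devanny, Eppstein, and Goodrich~\cite{BDEG} asked how to make these decisions so that no platoon is split and the longest wait is as short as possible. They solved this problem in polynomial time for merges of a fixed number of lanes and for the crossing of two two-way roads.

Their algorithms read the whole input before the first platoon moves, whereas a real controller knows only about traffic that is nearby. They suggest the online problem as future work. One might expect that a controller that sees much further than any platoon needs to wait would do almost as well as one that sees everything.

In this paper we show that this is true at merges and false at all other intersections. The reason is that two lanes moving side by side cannot stop at the same instant unless their platoons end together. To let cross traffic through, the controller must then allow one lane to get ahead of the other. Which lane should get ahead can depend on a vehicle arbitrarily far away, and in heavy traffic the costs of wrong choices add up.

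\subsection{Related Work}

Our model is that of Besa Vial {\it et al.}~\cite{BDEG}, which builds on work of Dasler and Mount~\cite{DM}. Policies for forming platoons under random arrivals have been analyzed using polling systems (e.g., see~\cite{TB}). We are concerned instead with worst-case inputs whose platoons are given.

The closest earlier online results that we know are by Irani and Leung~\cite{IL96,IL03}, who model traffic signals by unit-length jobs on a conflict graph. For bipartite and interval graphs they bound the online maximum response time in terms of the graph and the offline optimum alone. Their lower bounds on the competitive ratio grow with the size of the graph. Ours grow with the duration of the input on a three-vertex path, which is both bipartite and an interval graph. It follows that no upper bound of their kind holds for nonpreemptive jobs of lengths one and two. Even {\it et al.}~\cite{EHKR} consider conflicting jobs of different lengths, with makespan as the objective. For divisible work and the objective of maximum queue size, Chrobak {\it et al.}~\cite{Chrobak} obtain a finite competitive ratio on every conflict graph; see Haas {\it et al.}~\cite{HSS} for recent exact ratios. As in the ``weak'' competitive analysis of those two papers, we tell the algorithm a bound on the optimum.

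If the order of platoons within lanes is ignored, an offline merge is a one-machine problem in which all start times have windows of the same width. Garey, Tarjan, and Wilfong~\cite{GTW} solved that problem in polynomial time; see also Hoogeveen~\cite{Hoog}. Our Lemma~\ref{lem:block} is an exchange argument of the kind used for such problems, and its conclusion about nested intervals is close to a dominance rule of Erschler {\it et al.}~\cite{EFMR}. We also borrow the idea of running an offline algorithm on successive batches~\cite{SWW}, and that of tracking two lanes by their pair of progress values~\cite{Akers}. Repeating a phase that leaves the online algorithm slightly behind is a standard lower-bound method, used for instance in~\cite{HSS}.

\subsection{Our Contributions}

Suppose that the controller has lookahead $\lambda$, that it is given a number $d$ for which a schedule of delay at most $d$ exists, and that all platoons are released in $[0,H]$. Put
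\[
\Delta=\sqrt{\lambda^2+2dH}-\lambda=\Theta\bigl(\min\{\sqrt{dH},\,dH/\lambda\}\bigr).
\]
We prove the following.
\begin{itemize}
\item At a $k$-way merge, for any $k\ge2$, the best guarantee that holds for all $H$ is exactly $\max\{d,2d-\lambda\}$ (Theorems~\ref{thm:merge-upper} and~\ref{thm:merge-lower}).
\item At every intersection, delay $\Delta+4d$ can be guaranteed (Theorem~\ref{thm:upper}). Unless the intersection is a union of merges, this is optimal up to an absolute constant factor, even for randomized algorithms (Theorem~\ref{thm:cross}). So for $H\gg d$, guaranteeing delay $O(d)$ at a two-way crossing requires lookahead $\Omega(H)$. If we limit the number $n$ of platoons instead of $H$, the best guarantee at these intersections is $\Theta(nd)$ for every finite lookahead.
\item On a two-way street with left turns, no deterministic algorithm guarantees less than $\Delta-7d$ (Theorem~\ref{thm:street}). Thus the general upper bound is tight to within an additive $O(d)$, for all $\lambda$ and $H$.
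\item If the online controller may move platoons $1+\eps$ times as fast, it can guarantee delay $\max\{2d,\,d/\eps+4d-\lambda\}$ for all $H$ (Theorem~\ref{thm:speed}). For deterministic algorithms, delay plus lookahead must then be at least $d/\eps-4d$ on the street with left turns, and at least $d/(6\eps)-2d$ at every intersection that is not a union of merges.
\end{itemize}
The lower bounds make no complexity assumptions.

\section{Definitions}

A \emph{movement} is a permitted pair of an incoming and an outgoing lane. An intersection specifies which pairs of movements are incompatible. Two movements \emph{conflict} if they are incompatible or use the same incoming lane. Each platoon $p$ has a movement, a release time $r_p\ge0$, and a length $\ell_p>0$. Times and lengths are real numbers unless we say otherwise. On each incoming lane, the intervals $(r_p,r_p+\ell_p)$ are disjoint. An instance has \emph{horizon} $H$ if all release times are at most $H$.

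A schedule $S$ gives each platoon a crossing time $S(p)\ge r_p$. It is \emph{valid} if the platoons of each incoming lane cross in order of release, and platoons with conflicting movements have disjoint intervals $(S(p),S(p)+\ell_p)$.\footnote{The same-lane condition is printed in~\cite{BDEG} with the release time of the earlier platoon in place of its crossing time. We follow the accompanying text there, which has the platoons of a lane stay disjoint and in order.} Its \emph{delay} is $\max_p(S(p)-r_p)$. For $d>0$, an instance is \emph{$d$-feasible} if it has a valid schedule of delay at most $d$. Deleting platoons preserves this property.

An intersection is a \emph{merge} if every two movements conflict. It is a \emph{union of merges} if conflict is an equivalence relation, in which case the classes can be scheduled independently. The one-way crossing, Y merge, restricted T-junction, and $k$-way merge of~\cite{BDEG} are of this type. The two-way crossing is not, since the two directions of one road conflict with the cross traffic but not with each other.

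An online algorithm has \emph{lookahead} $\lambda\ge0$ if, for each $t$, the crossings that it starts up to time $t$ depend only on the platoons released up to time $t+\lambda$, including their lengths. Like the decision algorithms of~\cite{BDEG}, it receives $d$ as a parameter. It \emph{guarantees} delay $D$ if it produces a valid schedule of delay at most $D$ on every $d$-feasible instance under consideration. For a randomized algorithm we use the expected delay on an instance fixed in advance. Our algorithms know neither $H$ nor $n$, while our lower bounds hold even if both limits are known. An algorithm has \emph{speed} $v$ if, in its own schedule, platoon $p$ takes time $\ell_p/v$ to cross. The speed is $1$ unless stated otherwise, and $d$-feasibility always refers to speed $1$.

We will use the fact that $\Delta$ is the nonnegative solution of
\begin{equation}\label{eq:Delta}
\Delta^2+2\lambda\Delta=2dH.
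\end{equation}

\section{Online Algorithms}

We begin with two general tools, apply them to arbitrary intersections, and then give a better algorithm for merges.

\subsection{Shifting and splicing}

\begin{lemma}\label{lem:shift}
If delay $D$ can be guaranteed with lookahead $\lambda'$, then delay $D+\lambda'-\lambda$ can be guaranteed with any lookahead $\lambda\le\lambda'$.
\end{lemma}
\begin{proof}
Start every crossing $\lambda'-\lambda$ time units later than the given algorithm does.
\end{proof}

The second tool lets us switch from one offline plan to another at a cost of $d$, however long the platoons are. Take a $d$-feasible instance and times $T_1<T_2<\cdots$. Let $S_i$ be a valid schedule of delay at most $d$ for all platoons released by time $T_i+d$, computed from those platoons alone. Define \emph{batch} $i$ to consist of the platoons $p$ with $S_i(p)\le T_i$ that are in no earlier batch. Note that every platoon released by time $T_i-d$ is in one of the first $i$ batches.

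\begin{lemma}\label{lem:splice}
Giving each platoon $p$ of batch $i$ the crossing time $S_i(p)+id$ yields a valid schedule.
\end{lemma}
\begin{proof}
Within a batch, validity is inherited from $S_i$. Let $p$ be in batch $i$. Any platoon ahead of $p$ in its lane precedes $p$ in $S_i$, so it is in one of the first $i$ batches. Hence it is enough to show that a conflicting platoon $q$ in a batch $j>i$ starts after $p$ has finished. This follows from
\[
S_j(q)+d\ge S_i(p)+\ell_p,
\]
which we now prove. If $p$ precedes $q$ in $S_j$, then $S_j(q)\ge r_p+\ell_p\ge S_i(p)-d+\ell_p$. Otherwise $r_q\le S_j(q)<S_j(p)\le r_p+d\le T_i+d$, so $S_i$ also schedules $q$. As $q$ is in a later batch, $S_i(q)>T_i\ge S_i(p)$. Therefore $S_j(q)+d\ge r_q+d\ge S_i(q)\ge S_i(p)+\ell_p$.
\end{proof}

\subsection{Arbitrary intersections}

Each splice puts the controller further behind the traffic. It then sees more of the remaining input before it has to act, so it can make the next batch longer.

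\begin{theorem}\label{thm:upper}
At every intersection, a deterministic algorithm with lookahead $\lambda$ guarantees delay $\min\{(n+2)d,\ \Delta+4d\}$ on $d$-feasible instances with $n$ platoons and horizon $H$.
\end{theorem}
\begin{proof}
Let $\rho_i$ be the earliest release time of a platoon outside the first $i-1$ batches, and set $T_i=\rho_i+\lambda+id$. Let each platoon $p$ of batch $i$ cross at time $S_i(p)+(i+1)d$. This is valid by Lemma~\ref{lem:splice}. No platoon of batch $i$ crosses before time $\rho_i+(i+1)d=T_i+d-\lambda$, and by then $S_i$ can be computed.

If there are $N$ batches, the delay is at most $(N+2)d$. Since $T_i-d\ge\rho_i$, no batch is empty, so $N\le n$. Also $\rho_{i+1}>T_i-d=\rho_i+\lambda+(i-1)d$. For $N\ge2$ this gives
\[
H\ge\rho_N\ge(N-2)\lambda+(N-2)^2d/2,
\]
and so $(N-2)d\le\Delta$ by~\eqref{eq:Delta}.
\end{proof}

This algorithm solves at most $n$ offline decision problems. At a two-way crossing it therefore runs in polynomial time, by~\cite{BDEG}. With extra speed, the cost of one splice can be recovered before the next.

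\begin{theorem}\label{thm:speed}
At every intersection and for every $\eps>0$, a deterministic algorithm with speed $1+\eps$ and lookahead $\lambda$ guarantees delay $\max\{2d,\ d/\eps+4d-\lambda\}$ on all $d$-feasible instances.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shift}, it suffices to obtain delay $2d$ with $\lambda=d/\eps+2d$. Take $T_i=id/\eps$ and divide all times in the schedule of Lemma~\ref{lem:splice} by $1+\eps$. At speed $1+\eps$ this preserves order and disjointness. A platoon $p$ of batch $i$ now crosses at time
\[
\frac{S_i(p)+\eps T_i}{1+\eps}=S_i(p)+\frac{\eps}{1+\eps}\bigl(T_i-S_i(p)\bigr).
\]
We have $T_i-d/\eps-d<r_p\le S_i(p)\le T_i$, so this time lies in $[S_i(p),S_i(p)+d]\subseteq[r_p,r_p+2d]$. Finally, $r_p+\lambda>T_i+d$, so $S_1,\dots,S_i$ are known by the time $p$ is released.
\end{proof}

\subsection{Multiway merges}

Consider a merge, and number the platoons $1,\dots,n$ by release time, breaking ties by lane. Call a schedule \emph{$t$-admissible} if its crossing intervals are disjoint and each platoon $j$ starts in $[\max\{t,r_j\},\,r_j+d]$. This definition ignores the order within lanes.

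A schedule is in \emph{block form} if $1,\dots,n$ is divided into intervals $[i,e]$, called blocks, such that the blocks cross in increasing order, each block crosses in the order $i+1,\dots,e,i$, and each block has $r_e<r_i+\ell_i$. Blocks with $i=e$ are allowed. The last condition says that a platoon overtaking $i$ comes from another lane. Thus a schedule in block form respects the order within lanes.

\begin{lemma}\label{lem:block}
If some $t$-admissible schedule ends by time $C$, then so does one in block form.
\end{lemma}
\begin{proof}
Among the $t$-admissible schedules ending by $C$, choose one whose last platoon $i$ has the largest possible number. Suppose that some $j>i$ is immediately followed by some $h<j$ with $h\ne i$. Start $h$ at the old crossing time of $j$, and start $j$ when $h$ finishes. This is admissible, because $r_h\le r_j$ and because $j$ still finishes by the crossing time of $i$, which is at most $r_i+d\le r_j+d$. Each such exchange removes an inversion. When none is possible, the schedule ends with $i+1,\dots,n,i$.

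If $r_n\ge r_i+\ell_i$, we could exchange $n$ and $i$ in the same way, as $n$ would start by time $r_i+d+\ell_i\le r_n+d$. This contradicts the choice of $i$. So $[i,n]$ is a block. Now apply induction to $1,\dots,i-1$, with $C$ replaced by the time at which this block starts.
\end{proof}

\begin{lemma}\label{lem:truncate}
Suppose that a $t$-admissible schedule of $1,\dots,e$ in block form ends at time $C$, and let $1\le m\le e$. Then $1,\dots,m$ have such a schedule that ends by time $C-\sum_{m<j\le e}\ell_j$. If the first platoon of the original schedule is among $1,\dots,m$, it stays first and keeps its crossing time.
\end{lemma}
\begin{proof}
It is enough to treat $m=e-1$. If $e$ is last, delete it. Otherwise $e$ is followed by exactly one platoon $i$, and $r_i\le r_e$. Delete $e$ and give its crossing time to $i$.
\end{proof}

Among the $t$-admissible schedules in block form, one that ends earliest can be found in $O(n^2)$ time by dynamic programming. For $i=1,\dots,n$, take the best schedule of $1,\dots,i-1$ and try appending each block $[i,e]$ as early as possible, in constant time per value of $e$. By Lemma~\ref{lem:block}, this decides $d$-feasibility offline for any number of lanes. That answers the question about $k$-way merges left open in~\cite{BDEG}, although the answer also follows from~\cite{GTW} once the lanes are known to be harmless. The next lemma is what makes an online algorithm possible.

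\begin{lemma}\label{lem:safe}
Suppose that $1,\dots,n$ have a $t$-admissible schedule. Let $m$ be the largest number with $r_m\le r_1+d$, and let $P$ be a $t$-admissible schedule of $1,\dots,m$ in block form that ends earliest. Then some $t$-admissible schedule of $1,\dots,n$ starts with the same platoon as $P$, at the same time.
\end{lemma}
\begin{proof}
Let $Q$ be a $t$-admissible schedule of $1,\dots,n$ in block form. Let $[i,e]$ be its block containing $m$, and let $C$ be the time at which this block ends. If $e=m$, replace the first $m$ crossings of $Q$ by $P$.

Suppose that $e>m$. Then $r_e>r_1+d$, so platoon $1$ cannot follow $e$, and $i\ge2$. By Lemma~\ref{lem:truncate} and the choice of $P$, the schedule $P$ ends by time $C-\sum_{m<j\le e}\ell_j$. Applying that lemma to $P$ gives a schedule $P'$ of $1,\dots,i-1$ that ends by time $C-\sum_{i\le j\le e}\ell_j$. In $Q$, postpone $i+1,\dots,e$ until their block has no gaps. They still start before $i$, and hence in time. We can now replace everything before the block by $P'$.

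The first platoon of $P$ is $1$ or $2$. It is also first in $P'$, with the same crossing time, unless it is $2$ and $i=2$. But in that case $2$ precedes $1$ in $P$, so $r_2+\ell_2\le r_1+d<r_e$. This is impossible, because $[2,e]$ is a block of $Q$.
\end{proof}

\begin{theorem}\label{thm:merge-upper}
At a union of merges with any number of lanes, a deterministic algorithm with lookahead $\lambda$ guarantees delay $\max\{d,2d-\lambda\}$ on all $d$-feasible instances, in total time $O(n^3)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shift} we may assume $\lambda=d$, and we treat each merge separately. Let $t$ be the time at which the latest crossing finishes, initially $0$, and renumber the remaining platoons from $1$. At time $\max\{t,r_1\}$, compute the schedule $P$ of Lemma~\ref{lem:safe} and carry out its first crossing. By that lemma, the remaining platoons always have a $t$-admissible schedule. Since $P$ is in block form, the chosen platoon is at the front of its lane.
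\end{proof}

\section{Lower Bounds}

\subsection{Merges}

\begin{theorem}\label{thm:merge-lower}
Suppose that an intersection has conflicting movements on two different incoming lanes. If a possibly randomized algorithm with lookahead $\lambda$ guarantees delay $D$ on all $d$-feasible instances, then $D\ge\max\{d,2d-\lambda\}$.
\end{theorem}
\begin{proof}
Two conflicting platoons of length $d$, both released at time $0$, show that $D\ge d$. Now let $\lambda<\rho<d$ and $\ell>3d$. We use two instances, each with a platoon of length $\ell$ released at time $0$ and a conflicting platoon of length $d-\rho$ on the other lane. The short platoon is released at time $\rho$ in the first instance and at time $\ell-d$ in the second. Both instances are $d$-feasible, with the short platoon going first and second, respectively.

The instances look the same before time $\rho-\lambda$. Let $\pi$ be the probability that the long platoon starts before then. The first instance gives $D\ge\pi(\ell-\rho)$. In the second, suppose that the long platoon starts at time $\rho-\lambda$ or later. Either the short platoon waits at least $d+\rho-\lambda$ for it, or it waits at least $\ell-d>2d$ for the short platoon. Hence $D\ge(1-\pi)(d+\rho-\lambda)$. Let $\ell\to\infty$, which forces $\pi\to0$, and then let $\rho\to d$.
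\end{proof}

\subsection{Two-way crossings and all other intersections}

An intersection that is not a union of merges has movements $a,b,c$ such that $b$ conflicts with $a$ and $c$, while $a$ and $c$ do not conflict. As $a$ and $c$ use different incoming lanes, we may name them so that $b$ does not use the incoming lane of $a$. It may use that of $c$.

Fix positive integers $N$ and $K$ and a number $0<\eta\le1$. Let $F$ and $M$ be the smallest even integers with $F>K$ and $M>K+\lambda$. Our instances consist of $N$ consecutive \emph{rounds}, each of duration
\[
R=2F+M+1+\eta\le3K+\lambda+8.
\]
With times measured from its start, a round contains the following platoons. (See Figure~\ref{fig:round}.)
\begin{itemize}
\item On $a$, platoons of lengths $1,2,2,\dots,2,1$ fill $[0,F+M]$.
\item On $c$, platoons of length $2$ fill $[0,F]$ and $[F+\eta,F+M+\eta]$.
\item On $b$, a \emph{probe} of length $\eta$ is released at time $F$, and platoons of length $2$ fill $[R-F,R]$.
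\item One \emph{extra} platoon of length $1$ is released either on $a$ at time $F+M$, or on $c$ at time $F+M+\eta$.
\end{itemize}
The intervals on $b$ and $c$ are disjoint, as they must be if these movements share a lane. The placements of the extra platoons give $2^N$ instances.

\begin{figure}[hbt]
\centering
\begin{tikzpicture}[x=0.85cm,y=0.75cm]
\foreach \s/\e in {0/1,1/3,3/5,5/7,7/8} {\draw[fill=black!12] (\s,2) rectangle (\e,2.6);}
\foreach \s/\e in {0/2,2/4,5/7,7/9} {\draw[fill=black!12] (\s,1) rectangle (\e,1.6);}
\foreach \s/\e in {4/5,10/12,12/14} {\draw[fill=black!40] (\s,0) rectangle (\e,0.6);}
\draw[dashed] (8,2) rectangle (9,2.6);
\draw[dashed] (9,1) rectangle (10,1.6);
\node at (-0.5,2.3) {$a$};
\node at (-0.5,1.3) {$c$};
\node at (-0.5,0.3) {$b$};
\draw[->] (0,-0.3) -- (14.5,-0.3);
\node[below] at (0,-0.3) {$0$};
\node[below] at (4,-0.3) {$F$};
\node[below] at (8,-0.3) {$F+M$};
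\node[below] at (10,-0.3) {$R-F$};
\node[below] at (14,-0.3) {$R$};
\end{tikzpicture}
\caption{One round, with $\eta=1$. Exactly one of the dashed platoons is present. The probe has to cross before the controller can see which.}
\label{fig:round}
\end{figure}

\begin{lemma}\label{lem:offline}
All $2^N$ instances are $(1+\eta)$-feasible.
\end{lemma}
\begin{proof}
We schedule each round within its own time span, with no delays except the following. If the extra platoon is on $c$, delay by $1+\eta$ the platoons of $a$ released at time $F-1$ or later. If it is on $a$, delay by $1$ the probe and the platoons of $c$ released after it, and delay by $\eta$ the platoons of $a$ released at time $F+1$ or later. In both cases the probe crosses alone, $a$ and $c$ finish by time $F+M+1+\eta=R-F$, and the platoons of $b$ and $c$ together cross in order of release.
\end{proof}

\begin{lemma}\label{lem:online}
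Fix a deterministic algorithm with lookahead $\lambda$ and speed $v=1+\eps\ge1$. We can assign a number $W\in\{0,\dots,N\}$ to each of the $2^N$ instances, with average $N/2$ and maximum $N$, so that the algorithm's delay $\delta$ on that instance satisfies $\delta>K$ or $v\delta\ge W-\eps NR$.
\end{lemma}
\begin{proof}
Consider one round, again measuring time from its start. When the probe starts to cross, let $x$ and $y$ be the total lengths of this round's platoons that have crossed on $a$ and $c$. Say that $a$ \emph{trails} if the probe starts by time $F+K$ and $x<y$. In all other cases say that $c$ trails. The round is \emph{lost} if its extra platoon is on the trailing movement. Let $W$ be the number of lost rounds. Since $F+K+\lambda<F+M$, the trailing movement depends only on the placements in earlier rounds. So each round is lost in half of the instances, and in one instance all rounds are lost.

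Now suppose that $\delta\le K$. Then each probe starts in $[F,F+K]$, at a moment when no platoon of $a$ or $c$ is partway across. The round's first platoon on $c$ has crossed, because $K<F$. The extra platoon and the closing platoon of length $1$ on $a$ have not, because $F+M-1\ge F+K$. Thus $y$ is positive and even, while $x$ is zero or odd. In particular, $|x-y|\ge1$.

Let $U$ be the set of times at which a platoon of this round is crossing on $a$ or $c$. The movement with the extra platoon carries total length $F+M+1$, so $U$ has measure at least $(F+M+1)/v$. In a lost round, we count separately before and after the probe, and find that the measure is at least
\[
\frac{\max\{x,y\}+\bigl(F+M+1-\min\{x,y\}\bigr)}{v}\ge\frac{F+M+2}{v}.
\]
The set $U$ lies in $[0,R-F+K]\subset[0,R)$, so the sets from different rounds are disjoint. The platoons of $b$ need a further $(F+\eta)/v$ time per round, during which nothing else crosses. Hence the intersection is in use for at least $(NR+W)/v$ time units in total. Every platoon finishes within $NR+\delta$ time units of the start of the instance, so $v(NR+\delta)\ge NR+W$.
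\end{proof}

\begin{theorem}\label{thm:cross}
At every intersection that is not a union of merges, the following hold for algorithms with lookahead $\lambda$ on $d$-feasible instances.
\begin{enumerate}
\item[(a)] For horizon $H$ and at most $n$ platoons, where $n\ge2$, the best guarantee is $\Theta(d+\min\{nd,\Delta\})$, with or without randomization. For $d=2$ and no limit on $n$, the lower bound $\Omega(d+\Delta)$ holds with integer release times and lengths in $\{1,2\}$.
\item[(b)] For horizon $H$, if $H/\lambda\to\infty$ and $\lambda^2/(dH)\to\infty$, the best deterministic guarantee is $(1+o(1))\,dH/\lambda$.
\item[(c)] If a deterministic algorithm with speed $1+\eps>1$ guarantees delay $D$ for all horizons, then $D+\lambda\ge d/(6\eps)-2d$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds come from Theorem~\ref{thm:upper}; under the assumptions of~(b) we have $\Delta+4d=(1+o(1))\,dH/\lambda$. For the lower bounds, carry out the construction with $u=d/(1+\eta)$ as the unit of time, so that the instances are $d$-feasible by Lemma~\ref{lem:offline}.

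For (a) and (b), take $K=N$. At speed $1$, Lemma~\ref{lem:online} shows that the delay is at least $Wu$. Thus every deterministic algorithm has delay at least $Nu$ on some instance. By averaging, every randomized algorithm has expected delay at least $Nu/2$ on some instance. All release times are at most $N((3N+8)u+\lambda)\le11N^2u+N\lambda$.

For (a), take $\eta=1$. By~\eqref{eq:Delta}, the instances have horizon $H$ whenever $N\le\Delta/(4d)$. Together with the two platoons of length $d$ from the proof of Theorem~\ref{thm:merge-lower}, this gives the bound $\Omega(d+\Delta)$. When $d=2$ we have $u=1$, so the instances have the stated form.

To limit the number of platoons, fuse consecutive ones as follows. Apart from the extra platoon, let $a$ carry three platoons per round, of lengths $F-1$, $2$, and $M-1$. Let $c$ carry two, of lengths $F$ and $M$, and let $b$ carry the probe and one platoon of length $F$. The schedules of Lemma~\ref{lem:offline} keep these groups together. Fusing reveals nothing about the extra platoons, so an algorithm for the fused instances gives one for the original instances with the same delay. There are now $8N$ platoons, and we take $N=\min\{\lfloor n/8\rfloor,\lfloor\Delta/(4d)\rfloor\}$. If this is zero, the lower bound $d$ suffices.

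For (b), fix $\eta<1$ and let $N=\lfloor(1-\eta)H/\lambda\rfloor$. Then $11N^2u=o(H)$, so the instances eventually have horizon $H$. The delay is at least $Nu=(1-o(1))\frac{1-\eta}{1+\eta}\,dH/\lambda$, and $\eta$ can be arbitrarily small.

For (c), take $\eta=1$ and $K=\lfloor D/u\rfloor+1$. Lemma~\ref{lem:online} gives $(1+\eps)D/u\ge N(1-\eps R)$ for every $N$. Hence $1/\eps\le R\le(3D+\lambda)/u+11$, and the claim follows because $u=d/2$.
\end{proof}

\subsection{A two-way street with left turns}

The rounds above need long stretches of traffic to stop the algorithm from moving the probe or mixing different rounds. When movements share lanes, the order within lanes can do this work, and we obtain a nearly exact bound.

The \emph{street with left turns} has two opposing incoming lanes. Platoons on either lane are of two \emph{kinds}, straight and left-turning. Platoons on different lanes conflict exactly when they are of different kinds.

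Fix $0<\eta<1$ and measure time in units of $u=d/(1+\eta)$. Suppose that a deterministic algorithm with lookahead $\lambda$ and speed $v\ge1$ guarantees delay $D$ for horizon $H\ge1$. We build rounds one at a time. Round $i$ lasts from $t_{i-1}$ to $t_i=t_{i-1}+M_i+1+\eta$, where $t_0=0$ and $M_i\ge2$ is an integer to be chosen. Its \emph{regular} platoons go straight if $i$ is odd and turn left if $i$ is even. It also has one probe, of length $\eta$ and of the other kind. Starting at time $t_{i-1}$, the following platoons are released back to back.
\begin{itemize}
\item Lane $1$ has a regular platoon of length $1$, the probe, and $M_i-1$ regular platoons of length $1$.
\item Lane $2$ has a regular platoon of length $2$ and $M_i-2$ regular platoons of length $1$.
\item One of the lanes then has an extra regular platoon of length $1$.
\end{itemize}
Platoons that would be released after time $H$ are omitted.

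Every such instance is $(1+\eta)$-feasible. If the extra platoon of a round is on lane~$1$, delay that round's platoons on lane~$2$ by $1+\eta$. Otherwise delay all but the first of its platoons on lane~$1$ by $1$, and all but the first on lane~$2$ by $\eta$. Either way the probe crosses alone and the round finishes by time $t_i$.

The \emph{progress} of a lane in round $i$ is the total length of its regular platoons from that round that has crossed, where a platoon contributes continuously at rate $v$ while it crosses. Let $\lo_i(t)$ and $\hi_i(t)$ be the smaller and larger of the two progress values at time $t$. Both $vt-\lo_i(t)$ and $vt-\hi_i(t)$ are nondecreasing. Let $\theta_i$ be the first time by which the probe of round $i$ has started and all earlier rounds have finished.

Suppose that the earlier rounds are fixed and that $t_{i-1}+1\le H$. Run the algorithm on the instance in which round $i$ extends beyond the horizon, and observe $\theta_i$. Set
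\[
M_i=\lfloor\theta_i-t_{i-1}+\lambda\rfloor+1,
\]
and put the extra platoon on a lane whose progress at time $\theta_i$ is $\lo_i(\theta_i)$. This choice and all later ones affect only platoons released after time $\theta_i+\lambda$, so they do not change the schedule up to time $\theta_i$. Stop with the first round $N$ for which $t_N+1>H$. For every $i\le N$,
\begin{equation}\label{eq:theta}
1\le\theta_i-t_{i-1}\le D+1,\qquad \lo_i(\theta_i)\le1,\qquad t_i\le\theta_i+\lambda+3.
\end{equation}
The first bounds follow from the release time of the probe and the guarantee, and they show that $M_i\ge2$. The second holds because, at time $\theta_i$, either the probe is starting or some lane is just finishing an earlier round. The third follows from the choice of $M_i$.

\begin{lemma}\label{lem:progress}
Let $G_i=v\theta_i-\lo_i(\theta_i)$ and $\gamma=1-\eta$. Then $G_{i+1}\ge G_i+(t_i-t_{i-1})+\gamma$ for $1\le i<N$.
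\end{lemma}
\begin{proof}
Let $\tau>\theta_i$ be the time at which the extra platoon of round $i$ finishes. Its lane has not begun round $i+1$, so $\lo_{i+1}(\tau)=0$. During $[\theta_i,\tau]$, that lane makes progress $M_i+1-\lo_i(\theta_i)$ in round $i$. The other lane makes progress $\hi_{i+1}(\tau)$ in round $i+1$ during the same interval, since $t_i>\theta_i$. These platoons are of different kinds and cannot cross simultaneously. Therefore
\[
v\tau-\hi_{i+1}(\tau)\ge G_i+M_i+1.
\]

Let $s$ be the time at which the probe of round $i+1$ starts. At that time the progress of lane~$1$ in round $i+1$ is exactly $1$. The progress of lane~$2$ is either $0$ or at least $2$, because its platoon of length $2$ conflicts with the probe. Put $\sigma=\max\{s,\tau\}\le\theta_{i+1}$. We claim that $\hi_{i+1}(\sigma)-\lo_{i+1}(\sigma)\ge1$. We have just shown this if $\sigma=s$. If $\sigma=\tau>s$, it holds because $\lo_{i+1}(\tau)=0$ and $\hi_{i+1}(\tau)\ge\hi_{i+1}(s)\ge1$. By monotonicity,
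\[
G_{i+1}\ge v\sigma-\lo_{i+1}(\sigma)\ge v\sigma-\hi_{i+1}(\sigma)+1\ge v\tau-\hi_{i+1}(\tau)+1\ge G_i+M_i+2.
\]
Finally, $M_i+2=t_i-t_{i-1}+\gamma$.
\end{proof}

\begin{theorem}\label{thm:street}
Suppose that a deterministic algorithm with lookahead $\lambda$ guarantees delay $D$ on $d$-feasible instances, with real-valued times, on the street with left turns.
\begin{enumerate}
\item[(a)] If it has speed $1$ and the guarantee holds for horizon $H$, then $D\ge\Delta-7d$.
\item[(b)] If it has speed $1+\eps>1$ and the guarantee holds for all horizons, then $D\ge d/\eps-4d-\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is trivial if $H<d$, so assume otherwise and work in units of $u$. Put $\Phi_i=G_i-t_{i-1}$. By Lemma~\ref{lem:progress}, $\Phi_{i+1}\ge\Phi_i+\gamma$. By~\eqref{eq:theta}, $0\le\Phi_i\le D+1$ and $t_i-t_{i-1}\le\Phi_i+\lambda+4$. The intervals $(\Phi_i,\Phi_i+\gamma)$ are thus disjoint subsets of $[0,D+2]$. As $H<t_N+1$,
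\[
\gamma H\le\gamma\sum_{i=1}^N(\Phi_i+\lambda+5)\le\int_0^{D+2}(z+\lambda+5)\,\mathrm{d}z\le\frac{(D+7)^2}{2}+\lambda(D+7).
\]
In the original units this says that $D+7u\ge\sqrt{\lambda^2+2\gamma uH}-\lambda$. As $\eta\to0$, we have $\gamma\to1$ and $u\to d$, which proves~(a).

For (b), work in units of $u$ again. By~\eqref{eq:theta}, $G_1\ge0$, $G_N\le(1+\eps)(t_{N-1}+D+1)$, and each round lasts at most $D+\lambda+4$. Summing Lemma~\ref{lem:progress} gives $G_N\ge t_{N-1}+(N-1)\gamma$. Hence
\[
(N-1)\gamma\le\eps(N-1)(D+\lambda+4)+(1+\eps)(D+1).
\]
Since $N\to\infty$ as $H\to\infty$, it follows that $D+\lambda+4\ge\gamma/\eps$. Return to the original units and let $\eta\to0$.
\end{proof}

\section{Conclusion and Future Work}

The intersections solved offline in~\cite{BDEG} behave very differently online. At a merge, a controller that is told an achievable delay $d$ can meet it with lookahead $d$. At a two-way crossing, no finite lookahead keeps the delay bounded without extra speed, even when no platoon is longer than two vehicles.

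For deterministic algorithms we have found the leading constant of the growth rate on the street with left turns, and at every intersection other than a union of merges when $\sqrt{dH}\ll\lambda\ll H$. We do not know this constant for the two-way crossing with shorter lookahead, or for randomized algorithms. It would also be interesting to determine the best guarantee when all platoons are much shorter than $d$, and the best competitive ratio at a merge when the lookahead is ample but $d$ is not given.

\begin{thebibliography}{99}

\bibitem{Akers}
S.~B. Akers.
\newblock A graphical approach to production scheduling problems.
\newblock {\em Operations Research}, 4(2):244--245, 1956.

\bibitem{BDEG}
J.~J. Besa~Vial, W.~E. Devanny, D.~Eppstein, and M.~T. Goodrich.
\newblock Scheduling autonomous vehicle platoons through an unregulated intersection.
\newblock arXiv:1609.04512, 2016.

\bibitem{Chrobak}
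M.~Chrobak, J.~Csirik, C.~Imreh, J.~Noga, J.~Sgall, and G.~J. Woeginger.
\newblock The buffer minimization problem for multiprocessor scheduling with conflicts.
\newblock In {\em 28th Int. Colloq. on Automata, Languages and Programming (ICALP)}, pages 862--874, 2001.

\bibitem{DM}
P.~Dasler and D.~M. Mount.
\newblock On the complexity of an unregulated traffic crossing.
\newblock In {\em 14th Int. Symp. on Algorithms and Data Structures (WADS)}, pages 224--235, 2015.

\bibitem{EFMR}
J.~Erschler, G.~Fontan, C.~Merc\'e, and F.~Roubellat.
\newblock A new dominance concept in scheduling $n$ jobs on a single machine with ready times and due dates.
\newblock {\em Operations Research}, 31(1):114--127, 1983.

\bibitem{EHKR}
G.~Even, M.~M. Halld\'orsson, L.~Kaplan, and D.~Ron.
\newblock Scheduling with conflicts: online and offline algorithms.
\newblock {\em Journal of Scheduling}, 12(2):199--224, 2009.

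\bibitem{GTW}
M.~R. Garey, R.~E. Tarjan, and G.~T. Wilfong.
\newblock One-processor scheduling with symmetric earliness and tardiness penalties.
\newblock {\em Mathematics of Operations Research}, 13(2):330--348, 1988.

\bibitem{HSS}
N.~Haas, S.~Schmitt, and R.~van Stee.
\newblock The buffer minimization problem for scheduling flow jobs with conflicts.
\newblock arXiv:2511.19690, 2025.

\bibitem{Hoog}
J.~A. Hoogeveen.
\newblock Minimizing maximum promptness and maximum lateness on a single machine.
\newblock {\em Mathematics of Operations Research}, 21(1):100--114, 1996.

\bibitem{IL96}
S.~Irani and V.~Leung.
\newblock Scheduling with conflicts, and applications to traffic signal control.
\newblock In {\em 7th ACM--SIAM Symp. on Discrete Algorithms (SODA)}, pages 85--94, 1996.

\bibitem{IL03}
S.~Irani and V.~Leung.
\newblock Scheduling with conflicts on bipartite and interval graphs.
\newblock {\em Journal of Scheduling}, 6(3):287--307, 2003.

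\bibitem{SWW}
D.~B. Shmoys, J.~Wein, and D.~P. Williamson.
\newblock Scheduling parallel machines on-line.
\newblock {\em SIAM Journal on Computing}, 24(6):1313--1331, 1995.

\bibitem{TB}
R.~W. Timmerman and M.~A.~A. Boon.
\newblock Platoon forming algorithms for intelligent street intersections.
\newblock arXiv:1901.04583, 2019.

\end{thebibliography}

\end{document}
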